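# The price of one bit: Importance sampling for a path-dependent event without the barrier indicator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dupuis and Wang [9] estimate the probability that a random walk reaches level $nh$ and is back below $nl$ at time $n$. Their scheme stores one bit, which records whether the barrier has been reached. We ask what happens when the bit is dropped, but the change of measure may depend arbitrarily on time and on the last $m+1$ positions. We treat one-dimensional centered increments with a density and all exponential moments, and levels for which the two twists of [9] exist. Asymptotic optimality is then possible if and only if $m\to\infty$. For fixed $m$ we find the exact limit of the best mean relative error. An error $\varepsilon$ costs $\exp\{(C_m\Phi^{-1}(1-\varepsilon/4)+o(1))\sqrt n\}$ samples, where $\Phi$ is the normal distribution function and $C_m$ is identified. Polynomial sample size returns at $m=(\log n)/(2\kappa)+O(\log\log n)$, where $\kappa$ is the common value of the log-moment generating function at the two twists.

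## 1 Introduction and background

It was shown in [8, 9] that feedback repairs the failures of classical importance sampling, and that good feedback can be read off a subsolution of an Isaacs equation. Section 4.5 of [9] applies this method to the event

$$A_n=\Big\{\max_{j\le n}S_j\ge nh,\ S_n\le nl\Big\},\qquad 0<l<h,$$

where $S$ is a random walk. The state is enlarged by the indicator that the barrier has been reached, and one exponential twist is used for each value of the indicator. A switch of this kind was used earlier for knock-in options [6].

The indicator is needed to write down the equation. It is much less clear that the *algorithm* needs it. The most likely path goes up and then down, so along that path the clock already reveals the indicator. If this is not enough, a few recent steps should show which way the walk is heading. The aim of this paper is to find out what such substitutes cost.

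The answer lies between the usual polynomial and exponential regimes. With the bit, any sample size of larger order than $\sqrt n$ is enough. With any fixed amount of recent history in its place, the required sample size is exponential in $\sqrt n$, and the constant in the exponent is proportional to a normal quantile of the desired accuracy. We determine this constant, optimized over all transition kernels, and the length of history at which the effect disappears.

The closest negative results that we know concern state-independent changes of measure [10, 5, 2], or a single twist chosen by the standard heuristic [8]. They do not apply once feedback on the position is allowed. Limits on the expressiveness of parametrized Markovian samplers are studied in [13], outside the rare-event setting. Since a large variance need not mean a poor estimate [1, 7], we study the error itself as well as the second moment. The link between the error and the distribution of the log-likelihood ratio is due to Chatterjee and Diaconis [7], and was sharpened in [3]. Our task is to optimize that distribution over all schemes with the given information.

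Section 2 states the results. Section 3 solves a local problem near the crossing of the barrier, and Section 4 deduces the theorems. Section 5 works out the normal example of [9]. Three supporting lemmas are proved in an appendix.

## 2 The main results

### 2.1 Basic setup

Let $Y_1,Y_2,\dots$ be iid with law $\mu$ under $P$. Put $S_j=Y_1+\dots+Y_j$, $H(\alpha)=\log\int e^{\alpha y}\mu(dy)$, $p_n=P(A_n)$ and $P^*=P(\,\cdot\mid A_n)$. The following is assumed throughout.

**Condition 2.1** *The law $\mu$ on $\mathbb R$ has a density and mean zero, and $H$ is finite everywhere. There are $\alpha_1<0<\alpha_0$ such that, with $v_0=H'(\alpha_0)$ and $v_1=-H'(\alpha_1)$,*

$$H(\alpha_0)=H(\alpha_1)=:\kappa,\qquad \frac h{v_0}+\frac{h-l}{v_1}=1 .$$

These are the twists of [9]. They always exist if the support of $\mu$ is unbounded in both directions. For $b=0,1$ let $\mu_b(dy)=e^{\alpha_by-\kappa}\mu(dy)$ and $\sigma_b^2=H''(\alpha_b)$. Define

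$$t^*=\frac h{v_0},\qquad \chi=\alpha_0-\alpha_1,\qquad \gamma=\alpha_0h-\alpha_1(h-l)-\kappa,\qquad \frac1{\sigma^2}=\frac{v_0^2}{\sigma_0^2t^*}+\frac{v_1^2}{\sigma_1^2(1-t^*)} .$$

The standard normal density is $\varphi$. Positive constants $c,C$ depend only on $\mu,h,l$ and may change from line to line.

Let $\tau=\min\{j:S_j\ge nh\}$ and $B_j=1_{\{\tau\le j\}}$. The *switching scheme* $P^\circ$ of [9] draws $Y_{j+1}$ from $\mu_{B_j}$. Its estimator is

$$Z^\circ=1_{A_n}\exp\{-n\gamma-\chi(S_\tau-nh)+\alpha_1(nl-S_n)\}\le e^{-n\gamma}.\tag{2.1}$$

Lemma 4.1 shows that $p_n$ is of order $n^{-1/2}e^{-n\gamma}$. Therefore

$$dP^*/dP^\circ\le C\sqrt n,\tag{2.2}$$

and the switching scheme has relative second moment $O(\sqrt n)$.

### 2.2 Schemes with a finite window

**Definition 2.2** *A scheme with window $m\ge0$ is a law $Q$ of $(Y_1,\dots,Y_n)$, with $P^*\ll Q$, under which $Y_{j+1}$ has conditional distribution*

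$$q_j(\,\cdot\mid S_{(j-m)\vee0},\dots,S_j)\ll\mu$$

*given the past. The kernels are measurable and may depend on $n$.*

Every generalized subsolution/control of [9] in the variables $(x,t)$ gives a scheme with window $0$. We require neither continuity of the kernels nor that they be mixtures of twists.

Let $Z=1_{A_n}dP/dQ$, and let $\hat p$ be the average of $N$ independent copies of $Z$ under $Q$. Define

$$\mathcal E_n(m,N)=\inf_Q E_Q\Big|\frac{\hat p}{p_n}-1\Big|,\qquad V_n(m)=\inf_QE_Q[Z^2],$$

where the infima are over schemes with window $m$. Always $\mathcal E_n\le2$, and an error tending to $2$ means that $\hat p/p_n\to0$ in probability. Schemes are *asymptotically optimal* if $-n^{-1}\log E_Q[Z^2]\to2\gamma$.

The answer involves two constants. Let $R$ denote relative entropy. For a kernel $q(\,\cdot\mid y)$, $y\in\mathbb R^m$, and for $u,v\ge0$, put

$$D_b(q)=\int R\big(\mu_b\,\|\,q(\,\cdot\mid y)\big)\,\mu_b^{\otimes m}(dy),\qquad I_m(u,v)=\min_q\,[uD_0(q)+vD_1(q)].$$

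The minimum is attained by mixing $\mu_0$ and $\mu_1$ with weights proportional to $ue^{\alpha_0\sum y_i}$ and $ve^{\alpha_1\sum y_i}$. The function $I_m$ is concave, nondecreasing and homogeneous of degree one. With $\theta_0=v_1/(v_0+v_1)$ and $\theta_1=v_0/(v_0+v_1)$, let

$$J_m=I_m(\theta_0,\theta_1),\qquad c_m=\sup_w\iint_{0<s<t<1}I_m\big(\theta_0w(t),\theta_1w(s)\big)\,ds\,dt,$$

where $w$ ranges over probability densities on $[0,1]$. If a label $B$ has law $(\theta_0,\theta_1)$, then $J_m$ is the information about $B$ in one more sample from $\mu_B$ after $m$ have been seen. We write $q^*$ for the minimizer that defines $J_m$.

The proofs also use the discretization

$$c_{m,k}=\max\Big\{\frac1{k^2}\sum_{1\le r'<r\le k}I_m(\theta_0w_r,\theta_1w_{r'}):\ w_r\ge0,\ \frac1k\sum_r w_r=1\Big\}.$$

**Lemma 2.3** *We have $J_m/2\le c_m\le J_m$, and $c_m=J_m/2$ if $\mu$ is symmetric. Moreover $c_m-J_m/k\le c_{m,k}\le c_m$, and*

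$$c\,\frac{e^{-\kappa m}}{\sqrt{m+1}}\le J_m\le C\,\frac{e^{-\kappa m}}{\sqrt{m+1}} .$$

### 2.3 Sample size and second moment

The window $m=m_n$ may depend on $n$. The condition

$$\sqrt n\,J_m/(\log n)^2\to\infty\tag{2.3}$$

holds in particular for every fixed $m$.

**Theorem 2.4** *Assume Condition 2.1 and (2.3). If*

$$\frac{\log N_n}{2\sigma c_m\sqrt n}\to z\in[0,\infty],$$

*then $\mathcal E_n(m,N_n)\to4(1-\Phi(z))$.*

**Theorem 2.5** *Assume Condition 2.1.*

*(a) If $2\kappa m\le\log n-6\log\log n$ and $N_n$ grows at most polynomially, then $\mathcal E_n(m,N_n)\to2$.*

*(b) If $2\kappa m\ge\log n$ and $N_n/\sqrt n\to\infty$, then $\mathcal E_n(m,N_n)\to0$.*

**Theorem 2.6** *Assume Condition 2.1.*

*(a) Under (2.3), $V_n(m)\ge p_n^2\exp\{c\,nJ_m^2\}$ for all large $n$.*

*(b) For $m\ge2$ and $k=\lfloor m/2\rfloor$, we have $V_n(m)\le\exp\{-2n\gamma+3\lceil n/k\rceil e^{-\kappa k/2}\}$.*

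*Consequently, asymptotically optimal schemes with windows $m_n$ exist if and only if $m_n\to\infty$.*

### 2.4 Discussion

The following picture guides the proofs. Under $P^*$, the crossing time is approximately normal with standard deviation $\sigma\sqrt n$. On that scale, a path near its crossing consists of an ascending and a descending ray. The ascending ray of a late path meets the descending ray of every earlier path. At the meeting point the scheme must use one kernel for both, and at least one of the two paths pays for it.

The constant $c_m$ describes the best division of these costs. To serve a set of crossing times of measure $\lambda$, a scheme must accept log-likelihood ratios of size $c_m\lambda$. With $N$ samples it can afford $\lambda=(\log N)/c_m$, and it does best to serve a central interval.

**Remark 2.1** The results concern the ordinary estimator based on one scheme. A random label drawn at time zero and then retained is a form of memory, and is not covered. For fixed $m$, Theorem 2.6 places the loss in the decay rate between $ce^{-2\kappa m}/(m+1)$ and $Ce^{-\kappa m/4}$. We do not determine its exact value.

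## 3 The local problem near the barrier

### 3.1 Classical estimates

Let $X$ be a random walk from $0$ with step law $\mu$, $\mu_0$ or $\mu_1$, and let $\beta$ and $s^2$ be the mean and variance of a step.

**(F1)** The law of $X_n$ is within $o(1)$ of $N(n\beta,ns^2)$ in total variation [12].

**(F2)** If $\psi$ is bounded, piecewise continuous and exponentially decaying, then uniformly in $x$,
$$s\sqrt n\,E\psi(X_n-x)=\varphi\Big(\frac{x-n\beta}{s\sqrt n}\Big)\int\psi+o(1).$$
This is Stone's theorem [14], extended from intervals by step function approximation.

**(F3)** For large $n$, the density of $X_n$ is at least $cn^{-1/2}e^{-C(x-n\beta)^2/n}$ on $\{|x-n\beta|\le cn\}$.

To obtain (F3), twist the steps to have mean $x/n$ and apply the Berry–Esseen theorem. This gives the bound for $P(|X_n-x|\le\Delta)$, with $\Delta$ a large constant. Then convolve with a fixed number of further steps, chosen so that the density of their sum is bounded below on an interval of length $2\Delta$.

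**(F4)** For a nonlattice walk with positive drift and finite variance, the first passage time over a high level is asymptotically normal. The overshoot converges in distribution, and it is tight uniformly in the level [11, Chapter 3].

### 3.2 A reference measure

In this section the barrier is moved to the origin, so that $\tau=\min\{i:S_i\ge0\}$. For an integer $T\ge2$, let $\mathbf P_T$ be the law of the switching walk with $S_0$ uniform on $(-2v_0T,0)$, and let $\mathcal F_i$ be its filtration. Limits are taken as $T\to\infty$, and $o_P$ refers to $\mathbf P_T$. The law of large numbers gives

$$\max_{i\le2T}\big|\,S_i+v_{B_i}|i-\tau|\,\big|=o_P(T).\tag{3.1}$$

By (F4), $g(x)=E[e^{-\chi S_\tau}\mid S_0=x]$ has a limit $g_\infty>0$ as $x\to-\infty$. Define

$$d\nu_T=\frac{2T}{g_\infty}\,e^{-\chi S_\tau}1_{\{\tau\le T\}}\,d\mathbf P_T .$$

Events of vanishing $\mathbf P_T$-probability have $\nu_T$-measure $o(T)$. For $M>0$ and paths $\omega,\omega'$, put

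$$\mathbf 1^b_i(\omega,x)=1_{\{B_i=b,\ |S_i-x|\le M\}},\qquad \mathcal O(\omega,\omega')=\sum_{i<T}\int\mathbf 1^0_i(\omega,x)\,\mathbf 1^1_i(\omega',x)\,dx .$$

Thus $\mathcal O$ measures the overlap between the ascent of $\omega$ and the descent of $\omega'$. Primes will mark quantities that belong to $\omega'$.

**Lemma 3.1** *(a) For $u\in[0,1]$, $\nu_T(\tau\le uT)/T\to u$.*

*Given $\varepsilon\in(0,1)$, the following hold for all sufficiently large $M$.*

*(b) $\int\mathbf 1^b_i(\omega,x)\,\nu_T(d\omega)\le(1+\varepsilon)2M/v_b$ for all $T,i,x,b$.*

*(c) For large $T$, the pairs with $\tau'\le\tau$ and $\mathcal O<(1-\varepsilon)4M^2/(v_0+v_1)$ have $\nu_T\otimes\nu_T$-measure at most $\varepsilon T^2$.*

### 3.3 The loss of a scheme

Let $m=m_T$ satisfy

$$TJ_m/(\log T)^2\to\infty.\tag{3.2}$$

Then $m=O(\log T)$ by Lemma 2.3. Consider kernels $q_i(\,\cdot\mid S_i,\dots,S_{i+m})\ll\mu$ for $0\le i<T$. Their *loss* is

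$$\Xi=\sum_{i<T}\xi_i,\qquad \xi_i=\log\frac{d\mu_{B_{i+m}}}{dq_i}(Y_{i+m+1}).$$

With $S_i=x$ fixed, $q_i$ is a kernel in the $m$ increments of the window. Let $\ell^b_i(x)$ be the value of $D_b$ at that kernel, and put $\Sigma=\sum_{i<T}\ell_i^{B_i}(S_i)$.

Call the kernels *floored* if $q_i\ge(\mu_0+\mu_1)/(2T)$. Replacing $q_i$ by $(1-1/T)q_i+(\mu_0+\mu_1)/(2T)$ floors them, and raises each of $\Xi$ and $\Sigma$ by at most $2$.

**Lemma 3.2** *Assume (3.2), fix $s>0$, and let $U=sTJ_m$. For any sequence of floored kernels, $\Xi\wedge U-\Sigma\wedge U=o_P(U)$.*

PROOF. Let $K=\log(2T)$. Then $\xi_i\le K$ and $E[e^{-\xi_i}\mid\mathcal F_{i+m}]\le1$, so $\zeta_i=E[\xi_i\mid\mathcal F_i]$ lies in $[0,K]$. The inequality $x^2\le(K+2)(e^{-x}-1+x)$, valid for $x\le K$, gives

$$E[\xi_i^2\mid\mathcal F_i]\le(K+2)\zeta_i .$$

Bounds of this type are familiar in density estimation [4].

Both $\zeta_i$ and $\ell_i^{B_i}(S_i)$ are averages of relative entropies in $[0,K]$. The two averages agree on windows in which no switch occurs. Hence

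$$|\zeta_i-\ell_i^{B_i}(S_i)|\le K\,\mathbf P_T(i<\tau\le i+m\mid\mathcal F_i),\qquad E\Big|\sum_{i<T}\zeta_i-\Sigma\Big|\le Km=o(U).$$

Let $\rho$ be the first $i<T$ with $\zeta_0+\dots+\zeta_i>U$, or $T-1$ if there is none. The variables $1_{\{i\le\rho\}}(\xi_i-\zeta_i)$ are orthogonal at lags greater than $m$. Therefore

$$E\Big(\sum_{i\le\rho}(\xi_i-\zeta_i)\Big)^2\le(2m+1)(K+2)(U+K)=o(U^2).$$

This proves the claim on $\{\sum\zeta_i\le U\}$. On the complement it gives $\sum_{i\le\rho}\xi_i\ge U-o_P(U)$. Finally, $E\exp\{-\sum_{\rho<i<T}\xi_i\}\le1$, so the remaining terms sum to at least $-K$ with probability at least $1-e^{-K}$. ∎

### 3.4 A bound for all kernels

The next proposition is the main step.

**Proposition 3.3** *Assume (3.2). For every $s>0$ and every sequence of kernels,*

$$\limsup_{T\to\infty}\ T^{-1}\nu_T(\Xi\le s\,c_mT)\le s .$$

PROOF. Pass to a subsequence along which the ratio tends to some $\lambda>0$. We must show that $\lambda\le s$. Floor the kernels and write $J=J_m$. By Lemma 3.2, $\Sigma\le sc_mT+o_P(TJ)$ on the event in question.

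*Step 1: truncation.* Fix $k\ge2$ and $\varepsilon\in(0,1)$. Take a maximizer for $c_{m,k}$ and add $\varepsilon$ to each coordinate. The resulting weights $w_r$ lie in $[\varepsilon,k+1]$ and have average $1+\varepsilon$. Let

$$C_1=\frac{k+1}{\varepsilon\min(\theta_0,\theta_1)},\qquad \hat\ell_i^b=\ell_i^b\wedge C_1J .$$

For all $i,x,r,r'$,

$$\theta_0w_r\,\hat\ell^0_i(x)+\theta_1w_{r'}\,\hat\ell^1_i(x)\ge I_m(\theta_0w_r,\theta_1w_{r'}).\tag{3.3}$$

If neither term is truncated, this is the definition of $I_m$. Otherwise the left side is at least $(k+1)J$, which bounds the right side.

*Step 2: smoothing.* Choose $M$ as in Lemma 3.1, and define

$$\bar\ell_i^b(x)=\frac1{2M}\int_{x-M}^{x+M}\hat\ell^b_i(y)\,dy,\qquad \bar\Sigma=\sum_{i<T}\bar\ell_i^{B_i}(S_i).$$

The variables $\eta_i=(\hat\ell_i^{B_i}-\bar\ell_i^{B_i})(S_i)$ are bounded by $C_1J$. Let $\delta_d$ be the largest total variation distance between $\mu_b^{*d}$ and its translates by at most $M$, over $b=0,1$. By (F1), $\delta_d\to0$ as $d\to\infty$. For $i\ge d$,

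$$|E[\eta_i\mid\mathcal F_{i-d}]|\le C_1J\big(\delta_d+2\mathbf P_T(i-d<\tau\le i\mid\mathcal F_{i-d})\big).$$

The variables $\eta_i-E[\eta_i\mid\mathcal F_{i-d}]$ are orthogonal at lags $d$ or more. Thus

$$E\Big|\sum_{i<T}\eta_i\Big|\le C_1J\big(T\delta_d+3d+\sqrt{2dT}\big).$$

Since $d$ is arbitrary, $\bar\Sigma\le\Sigma+o_P(TJ)$. Hence there is a set $G\subset\{\tau\le T\}$ such that

$$\nu_T(G)=(\lambda+o(1))T,\qquad \bar\Sigma\le(sc_m+\varepsilon J)T\ \text{ on }G.$$

*Step 3: pairing.* The measure $\nu_T$ has no atoms. We can therefore split $G$ into sets $G_1,\dots,G_k$ of equal measure, so that $\tau'\le\tau$ whenever $\omega\in G_r$, $\omega'\in G_{r'}$ and $r'<r$.

Multiply (3.3) by $\mathbf 1^0_i(\omega,x)\mathbf 1^1_i(\omega',x)$. Integrate over $x$ and over $G_r\times G_{r'}$, and sum over $i<T$ and $r'<r$. By Lemma 3.1(c), the right side becomes at least

$$(1-\varepsilon)\frac{4M^2T^2}{v_0+v_1}\big[\lambda^2c_{m,k}-(k+1)\varepsilon J-o(J)\big].$$

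On the left side, use Lemma 3.1(b) to integrate out $\omega'$ in the first term and $\omega$ in the second. Since $\theta_0/v_1=\theta_1/v_0=1/(v_0+v_1)$, the result is at most

$$(1+\varepsilon)\frac{4M^2}{v_0+v_1}\sum_rw_r\int_{G_r}\bar\Sigma\,d\nu_T\le(1+\varepsilon)^2\frac{4M^2T^2}{v_0+v_1}(\lambda+o(1))(sc_m+\varepsilon J).$$

Compare the two bounds, divide by $c_m$, and apply Lemma 2.3. In the limit,

$$(1-\varepsilon)\big[\lambda^2(1-2/k)-2(k+1)\varepsilon\big]\le(1+\varepsilon)^2\lambda(s+2\varepsilon).$$

Letting $\varepsilon\to0$ and then $k\to\infty$ gives $\lambda\le s$. ∎

### 3.5 Construction of nearly optimal kernels

**Proposition 3.4** *Assume (3.2). For each $\varepsilon>0$ there are floored kernels such that $\nu_T(\Xi>(1+\varepsilon)c_mT)=o(T)$.*

PROOF. Fix $k$. For kernels $q^{rr'}$, $r'<r$, with finite $D_0$ and $D_1$, define

$$a_r=\frac1k\Big[\theta_0\sum_{r'<r}D_0(q^{rr'})+\theta_1\sum_{r'>r}D_1(q^{r'r})\Big].$$

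Each $D_b$ is convex, so the vectors that dominate some attainable $(a_1,\dots,a_k)$ form a convex set. A separating hyperplane gives

$$\inf\max_ra_r=\max_w\,\inf\frac1k\sum_rw_ra_r=c_{m,k},$$

with $w$ as in the definition of $c_{m,k}$. Choose kernels for which $\max_ra_r\le c_m+J_m/k$, and put $q^{rr}=q^*$. For fixed $k$, all the values $D_b(q^{rr'})$ are $O(J_m)$.

Split $(0,T]$ into $k$ equal blocks. For $S_i=x<0$, let $t_0=i-x/v_0$ and $t_1=i+x/v_1$. These are the crossing times of the ascending and descending rays through $(i,x)$. Choose $q_i$ as follows.

- If $x<0$ and $t_1\le0$, use $\mu_0$.
- If $x<0$, $t_0$ is in block $r$ and $t_1$ is in block $r'$, apply $q^{rr'}$ to the increments of the window.
- In all other cases use $\mu_1$.

Consider a path whose crossing time is in block $r$, at distance at least $\delta T$ from its ends. By (3.1), before the crossing,

$$t_0=\tau+o_P(T),\qquad t_1=\tau+(i-\tau)/\theta_0+o_P(T).$$

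Up to an event of vanishing probability, the path then meets only $\mu_0$, which costs nothing, and the kernels $q^{rr'}$ with $r'\le r$. It meets each of the latter at most $\theta_0T/k+o_P(T)$ times. In the same way, after the crossing it meets only $\mu_1$ and the kernels $q^{r'r}$ with $r'\ge r$, each of the latter at most $\theta_1T/k+o_P(T)$ times. Therefore

$$\Sigma\le T(a_r+J_m/k)+o_P(TJ_m)\le T(c_m+2J_m/k)+o_P(TJ_m).$$

By Lemma 3.1(a), the excluded crossing times have measure at most $(2k\delta+o(1))T$, and $\delta$ is arbitrary. Take $k>4/\varepsilon$, floor the kernels, and apply Lemma 3.2 with $s=2+\varepsilon$. ∎

## 4 Proofs of the main results

### 4.1 Reduction to the local problem

We return to the original coordinates. Given $n_1$ and $T\ge m$, call $(S_{n_1+i}-nh)_{0\le i\le2T}$ the *segment* of the path. Put $\bar\tau=(\tau-nt^*)/\sqrt n$.

**Lemma 4.1** *The limit of $\sqrt n\,e^{n\gamma}p_n$ exists in $(0,\infty)$. Fix $a>0$ and let*

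$$n_1=\lfloor nt^*-a\sqrt n\rfloor,\qquad T=\lfloor2a\sqrt n\rfloor.\tag{4.1}$$

*Then the $P^*$-law of the segment, restricted to $\{n_1<\tau\le n_1+T\}$, is within $o(1)$ in total variation of*

$$(\sigma\sqrt n)^{-1}\varphi(\bar\tau/\sigma)\,d\nu_T .$$

For a scheme $Q$ with window $m$, write

$$\Lambda=\log\frac{dP^*}{dQ}=\log\frac{dP^*}{dP^\circ}+\Xi+\Xi'.\tag{4.2}$$

Here $\Xi$ is the part of $\log(dP^\circ/dQ)$ that comes from steps $n_1+m+1,\dots,n_1+m+T$, and $\Xi'$ comes from the other steps. On $\{\tau>n_1\}$, $\Xi$ is the loss of Section 3.3, evaluated on the segment. Successive conditioning gives $E^\circ e^{-\Xi'}\le1$.

The truncation argument of [7] shows that for $x>0$,

$$P^*(\Lambda\le\log N-x)-e^{-x/2}\le1-\tfrac12E_Q\Big|\frac{\hat p}{p_n}-1\Big|\le P^*(\Lambda\le\log N+x)+e^{-x}.\tag{4.3}$$

Indeed, by unbiasedness the middle term equals $E_Q\min(\hat p/p_n,1)$. The probability that some sample has $\Lambda>\log N+x$ is at most $e^{-x}$, which gives the upper bound. The sample average of $e^\Lambda1_{\{\Lambda\le\log N-x\}}$ has mean $P^*(\Lambda\le\log N-x)$ and variance at most $e^{-x}$, which gives the lower bound.

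### 4.2 Proof of Theorem 2.4

We use (4.1), for which (2.3) implies (3.2). By (4.3) with $x=\log n$, it suffices to prove two matching bounds on the distribution of $\Lambda$.

*Bound for all schemes.* Let $z<z'<\infty$ and $a>z'\sigma$, and take any sequence of schemes. We have $P^*(dP^*/dP^\circ\le1/n)\le1/n$. By (2.2) and Markov's inequality, $P^*(\Xi'\le-2\log n)\le Cn^{-3/2}$. So outside an event of vanishing $P^*$-probability, $\Lambda\le\log N_n+\log n$ implies, for large $n$,

$$\Xi\le\log N_n+4\log n\le(z'\sigma/a)\,c_mT .$$

By Proposition 3.3, the segments with this property have $\nu_T$-measure at most $(2z'\sigma+o(1))\sqrt n$. By Lemma 3.1(a), this is asymptotically the measure of $\{|\bar\tau|\le z'\sigma\}$. The density in Lemma 4.1 decreases in $|\bar\tau|$, so among sets of a given $\nu_T$-measure a central one has the largest mass. Adding the crossing times outside $(n_1,n_1+T]$, we obtain

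$$\limsup P^*(\Lambda\le\log N_n+\log n)\le2\Phi(z')-1+2\big(1-\Phi(a/\sigma)\big).$$

Let $a\to\infty$ and $z'\downarrow z$. Then (4.3) gives $\liminf\mathcal E_n\ge4(1-\Phi(z))$, which is trivial for $z=\infty$.

*A matching scheme.* Let $0<z'<z$ and $a=z'\sigma$, and choose $\varepsilon>0$ with $(1+\varepsilon)z'<z$. Use $\mu_0$ for the first $n_1+m$ steps, the kernels of Proposition 3.4 for the next $T$ steps, and $\mu_1$ afterwards. This scheme has window $m$ and is equivalent to $P$.

On $\{n_1+m<\tau\le n_1+T\}$ we have $\Xi'=0$. By (2.2), Lemma 4.1 and Proposition 3.4,

$$\Lambda\le\log(C\sqrt n)+(1+\varepsilon)c_mT\le\log N_n-\log n$$

with $P^*$-probability at least $2\Phi(z')-1-o(1)$. Letting $z'\uparrow z$ gives $\limsup\mathcal E_n\le4(1-\Phi(z))$, which is trivial for $z=0$. ∎

### 4.3 Proof of Theorem 2.5

In case (a), Lemma 2.3 gives $\sqrt nJ_m\ge c(\log n)^{5/2}$. Theorem 2.4 then applies with $z=0$.

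For (b) we may take $m=\lceil(\log n)/(2\kappa)\rceil$. Consider the following *guess* of the bit at the end of a window. It equals $1$ if some position in the window is at or above the barrier, or if the last position is below the first. Otherwise it equals $0$.

For the switching walk, a wrong guess requires either $m$ steps from $\mu_0$ with a negative sum, or $m$ steps from $\mu_1$ with a nonnegative sum. Given the past at the start of the window, its probability is therefore at most

$$e^{-\kappa m}E\min\big(e^{\alpha_0S_m},e^{\alpha_1S_m}\big)\le e^{-\kappa m}\min(1,Cm^{-1/2}).\tag{4.4}$$

The expectation is under $P$, and the last bound uses (F2).

Fix $a$ and use the scheme of Section 4.2, but let each of the $T$ middle kernels be $\mu_b$, where $b$ is the guess. The bound (4.4) is $o(1/T)$, so $\mathbf P_T(\Xi\ne0)\to0$. By Lemma 4.1 and (4.2), $\Lambda\le\log(C\sqrt n)$ with $P^*$-probability at least $2\Phi(a/\sigma)-1-o(1)$. Apply (4.3) with $x=\log(N_n/(C\sqrt n))$, and let $a\to\infty$. ∎

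### 4.4 Proof of Theorem 2.6

(a) We apply the local result on a longer scale. For a small $\varepsilon>0$, let $T=\lfloor\varepsilon nJ_m\rfloor$ and $n_1=\lfloor nt^*\rfloor$. Then (3.2) holds. In the coordinates of Section 3, let $G$ be the set of segments with

$$S_0\in(-2v_0T,0),\quad \tau\le T,\quad S_\tau\le\log n,\quad|S_{2T}|\le3v_1T,\quad \Xi>c_mT/2 .$$

Proposition 3.3 with $s=1/2$, together with Lemma 3.1(a), (3.1) and (F4), gives $\nu_T(G)\ge T/3$ for large $n$. Hence $\mathbf P_T(G)\ge g_\infty/6$.

In the original coordinates, let $G'$ be the event that $\tau>n_1$, the segment is in $G$, and $nl-1\le S_n\le nl$. We bound its probability from below.

Any sequence with positive sum $x$ has a cyclic shift whose partial sums are all at most $x$: start just after the largest partial sum. By exchangeability and (F3), the $P^\circ$-density of $S_{n_1}$ on $\{\tau>n_1\}$ is thus at least $cn^{-3/2}e^{-CT^2/n}$ on $(nh-2v_0T,nh)$. After a segment in $G$, the conditional mean of $S_n$ is within $CT$ of $nl$. A second use of (F3) gives

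$$P^\circ(G')\ge n^{-C}e^{-CT^2/n},$$

with $C$ independent of $\varepsilon$.

On $G'$, (2.1) gives $dP^*/dP^\circ\ge n^{-C}$. Since $E^\circ e^{-\Xi'}\le1$, the Cauchy–Schwarz inequality gives $E^\circ[1_{G'}e^{\Xi'}]\ge P^\circ(G')^2$. Therefore

$$\frac{E_Q[Z^2]}{p_n^2}\ge E^\circ\Big[1_{G'}\Big(\frac{dP^*}{dP^\circ}\Big)^2e^{\Xi+\Xi'}\Big]\ge n^{-C}\exp\Big\{\frac{J_mT}4-\frac{CT^2}n\Big\}.$$

By (2.3), the logarithm of the right side is $(\varepsilon/4-C\varepsilon^2-o(1))nJ_m^2$. This holds for every sequence of schemes, so a small $\varepsilon$ proves (a).

(b) Split time into blocks of $k$ steps, the last possibly shorter. At the start of each block, form the guess of Section 4.3 from the preceding block. For the first block the guess is $0$.

Draw the new block from a mixture of two switching walks. One starts with the guessed bit and has weight $1-\pi$. The other starts with the opposite bit and has weight $\pi=e^{-\kappa k/2}/2$. The one-step conditional laws of this mixture depend only on positions in the current and preceding blocks, so it defines a scheme with window $m$.

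A block contributes to $dP^\circ/dQ$ a factor of at most $1/(1-\pi)$ if its guess is right, and at most $1/\pi$ otherwise. By (2.1), (4.4) and successive conditioning,

$$E_Q[Z^2]=E^\circ\Big[(Z^\circ)^2\frac{dP^\circ}{dQ}\Big]\le e^{-2n\gamma}\Big(\frac{1+e^{-\kappa k}/\pi}{1-\pi}\Big)^{\lceil n/k\rceil}.$$

The logarithm of the fraction is at most $3e^{-\kappa k/2}$, which proves (b).

If $m_n\to\infty$, then (b) and Jensen's inequality give asymptotic optimality. Otherwise $m_n$ is constant along a subsequence, and (a) rules it out. ∎

## 5 Example: Normal increments

Let $\mu=N(0,1)$ and $v=2h-l$. Then $\mu_0=N(v,1)$, $\mu_1=N(-v,1)$, $\kappa=\gamma=v^2/2$ and $\sigma=\sqrt{h(h-l)}/v^2$. The chain rule for mutual information gives

$$J_m=\iota\big((m+1)v^2\big)-\iota(mv^2),\qquad \iota(s)=s-\int\log\cosh(s+\sqrt s\,y)\,\varphi(y)\,dy .$$

By symmetry $c_m=J_m/2$. For fixed $m$, the smallest sample size that achieves mean relative error $\varepsilon\in(0,2)$ therefore satisfies

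$$\log N\sim\Phi^{-1}\Big(1-\frac\varepsilon4\Big)\,\frac{\sqrt{h(h-l)}}{(2h-l)^2}\,J_m\sqrt n .$$

The critical window is $(\log n)/(2h-l)^2$, up to $O(\log\log n)$.

In Proposition 3.4 every $q^{rr'}$ can now be taken equal to $q^*$. For $m=0$ the scheme uses a triangle in the time–position plane that hangs below a central interval of crossing times. It samples from $N(v,1)$ before the triangle, from $N(-v,1)$ after it, and from their equal mixture inside it.

**Remark 5.1** The effect is asymptotic. For the values $h=1$, $l=0.8$ and $n\le30$ used in [9], the bound $J_0\le\log2$ gives $\sigma J_0\sqrt n<1.2$. One should not expect a large penalty at those sizes.

## 6 Appendix. Proofs of the supporting lemmas

PROOF OF LEMMA 2.3. The choice $w\equiv1$ gives $c_m\ge J_m/2$. Using $q^*$ at every point bounds the double integral by

$$\int_0^1w(t)\big[t\,\theta_0D_0(q^*)+(1-t)\,\theta_1D_1(q^*)\big]dt\le\max_b\theta_bD_b(q^*).$$

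This is at most $J_m$, and it equals $J_m/2$ when $\mu$ is symmetric.

Step functions $w$ give $c_{m,k}\le c_m$. Conversely, let $w_r$ be the average of $w$ over the $r$th of $k$ equal intervals, and apply Jensen's inequality on each product of two intervals. The off-diagonal squares contribute at most $c_{m,k}$. The diagonal squares contribute at most $k^{-2}\sum_rw_rJ_m=J_m/k$.

Pointwise minimization gives

$$J_m=e^{-\kappa m}E\,I_0\big(\theta_0e^{\alpha_0S_m},\theta_1e^{\alpha_1S_m}\big).$$

By monotonicity, $I_0(u,v)\ge I_0(1,1)\min(u,v)$, and $I_0(1,1)>0$. The choices $q=\mu_0$ and $q=\mu_1$ give $I_0(u,v)\le C\min(u,v)$. By (F2), $E\min(e^{\alpha_0S_m},e^{\alpha_1S_m})$ is of order $(m+1)^{-1/2}$. ∎

PROOF OF LEMMA 3.1. Let $S^b$ denote a walk from $0$ with steps $\mu_b$.

(a) By (3.1), the events $\{\tau\le uT\}$ and $\{S_0\ge-uv_0T\}$ agree up to vanishing probability. Hence

$$\frac{\nu_T(\tau\le uT)}T=\frac1{v_0g_\infty T}\int_{-uv_0T}^0g(x)\,dx+o(1)\to u .$$

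(b) Under $2T\,\mathbf P_T$, the initial density is at most $1/v_0$. Convolution and killing preserve this bound, so it holds for $S_i$ on $\{i<\tau\}$. For $b=0$ the quantity in (b) is thus at most $(v_0g_\infty)^{-1}\int g$, taken over $[x-M,x+M]\cap(-\infty,0)$. The claim follows since $g\le1$ and $g\to g_\infty$.

For $b=1$, extend the initial density $1/v_0$ to all of $(-\infty,0)$. Reversing the first $j$ steps gives

$$\nu_T(\tau=j,\ S_\tau\in dy)\le F_j(dy):=\frac{e^{-\chi y}}{v_0g_\infty}\,P\Big(\min_{1\le i\le j}S^0_i>y\Big)\,dy,\qquad y\ge0,$$

with equality for the extended measure. The measures $F_j$ decrease in $j$, and so do their masses $f_j$. On $\{\tau\le T\}$ the extension adds mass at most $C\,E(\max_{i\le T}S_i^0-2v_0T)^+=o(T)$. By (a), $\sum_{j\le T}f_j\sim T$, and therefore $f_j\downarrow1$.

By the strong Markov property, the expected number of visits of $S^1$ to any interval of length $2M$ is at most $u_M=\sum_{i\ge0}P(S^1_i\ge-2M)$. The law of large numbers and Chernoff's bound give $u_M\sim2M/v_1$. For any $j_0$, the quantity in (b) is at most $j_0f_1+f_{j_0}u_M$. Choose first $j_0$ and then $M$ large.

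(c) It suffices to show that the exceptional pairs with $\tau\le T$ have arbitrarily small probability under $\mathbf P_T\otimes\mathbf P_T$. For such pairs,

$$\mathcal O=\sum_{\tau'\le i<\tau}(2M-|S_i-S_i'|)^+ .$$

Continue the first path after $\tau$ with $\mu_0$-steps. From time $\tau'$ on, the difference $\Delta$ of the two paths is a random walk with drift $v_0+v_1$. Let $\rho$ be the first time $i\ge\tau'$ with $\Delta_i\ge-2M$.

The variable $(\tau-\tau')/T$ has an atomless limit. By (3.1), on $\{\tau'\le\tau\le T\}$ and up to vanishing probability, $\Delta_{\tau'}<-2M$ and $\tau-\rho$ exceeds any fixed constant. By (F4), the overshoot $\Delta_\rho+2M$ is then tight uniformly in $M$ and $T$. Apply the law of large numbers to the next $\lfloor4M/(v_0+v_1)\rfloor$ steps. With probability tending to one as $M\to\infty$, their contribution to $\mathcal O$ is at least

$$\frac{1-\varepsilon}{v_0+v_1}\int(2M-|x|)^+dx=(1-\varepsilon)\frac{4M^2}{v_0+v_1}.\qquad∎$$

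PROOF OF LEMMA 4.1. Couple the switching walk with $S^0$ up to time $\tau$. The events $\{\tau>n_1\}$ and $\{S^0_{n_1}<nh\}$ agree up to vanishing probability. Indeed, on their difference either $n_1-d\le\tau\le n_1$, or $S^0$ is below $S^0_\tau$ more than $d$ steps after $\tau$. The first event has vanishing probability by (F4), and the second has small probability for large $d$.

By (F1), we may therefore start the segment from the $N(n_1v_0,n_1\sigma_0^2)$ density, restricted to $(-\infty,nh)$. On $\{\tau\le n_1+T\}$ we may restrict further to $(nh-2v_0T,nh)$. Both changes cost $o(1)$ in total variation.

Put $n_2=n_1+2T$. On the same event, (3.1) gives

$$S_{n_1}-n_1v_0=-v_0\bar\tau\sqrt n+o_P(\sqrt n),\qquad nl-S_{n_2}+v_1(n-n_2)=-v_1\bar\tau\sqrt n+o_P(\sqrt n).$$

By the first relation, the density of the segment with respect to $\mathbf P_T$ is bounded and equals

$$\frac{2v_0T}{\sigma_0\sqrt{nt^*}}\,\varphi\Big(\frac{v_0\bar\tau}{\sigma_0\sqrt{t^*}}\Big)+o_P(1).$$

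By the second relation, (2.1) and (F2), the variable $\sqrt n\,e^{n\gamma}E^\circ[Z^\circ\mid S_0,\dots,S_{n_2}]$ is bounded on that event and equals

$$\frac{e^{-\chi(S_\tau-nh)}}{|\alpha_1|\sigma_1\sqrt{1-t^*}}\,\varphi\Big(\frac{v_1\bar\tau}{\sigma_1\sqrt{1-t^*}}\Big)+o_P(1).$$

Multiply these two expressions. On $\{n_1<\tau\le n_1+T\}$, the distribution of the segment under $\sqrt n\,e^{n\gamma}P(\,\cdot\cap A_n)$ is then within $o(1)$ of

$$C_*(\sigma\sqrt n)^{-1}\varphi(\bar\tau/\sigma)\,d\nu_T,$$

where $C_*>0$ does not depend on $a$. By Lemma 3.1(a), its mass tends to $C_*(2\Phi(a/\sigma)-1)$.

It remains to bound the contribution of the other crossing times. The event $\{\tau>n(1+t^*)/2\}$ has exponentially small $P^\circ$-probability. On its complement, (F2) bounds the conditional mean of $\sqrt n\,e^{n\gamma}Z^\circ$, given the path up to $\tau$, by $C$. The remaining mass is thus at most $C\,P^\circ(\tau\notin(n_1,n_1+T])+o(1)$. By (F4), this is arbitrarily small for large $a$. Hence $\sqrt n\,e^{n\gamma}p_n\to C_*$, and normalizing completes the proof. ∎
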